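\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vact}{V^{\mathrm{act}}}
\newcommand{\Vfull}{V^{\mathrm{full}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sharp Bounds on the Action Value Lost to Outcome Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner who can afford only a few measurements per person must decide whether to spend one on predicting that person's outcome. Liu, Barocas, Kleinberg and Levy showed, in a model with $s$ Boolean latent states, that the outcome is a suboptimal measurement for choosing interventions unless one intervention helps everyone who would otherwise fail. Their theorem concerns a single measurement and does not say how much is lost.

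We strengthen it in both respects. For every budget and every distribution of states, we characterize when the outcome belongs to an optimal measurement set. For independent or weakly dependent states, we determine the order of the loss that no outcome function can avoid. If the outcome is balanced and no single intervention comes close to helping all who fail, then at some budget up to $B$, including the outcome costs $\Omega(\min\{2^B\log s/s,\ 1/\sqrt{s}\})$ in action value. The full bound also accounts for rare outcomes and nearly universal interventions, and it is tight up to constants for each fixed action cost. The proof rests on an isoperimetric inequality that combines two inequalities of Talagrand, applying each to a different part of the boundary.
\end{abstract}

\section{Introduction}

Schools, hospitals and public agencies often decide whom to help by forecasting who will do badly. Think of a college that can offer tutoring, a grant, or a change of housing. A perfect forecast of dropout identifies the students at risk. It does not say which offer would keep a given student enrolled, or whether any would. If the college can learn only a few things about each student, the forecast displaces something else that it could have learned.

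\citet{liu2024} made this concern precise. In their model a Boolean outcome $Y$ is determined by $s$ binary latent states, an intervention resets one state at cost $c$, and a measurement is judged by its \emph{action value}, the net benefit of the best policy based on it. Their main theorem (Theorem~4.2) says that $Y$ is an optimal single measurement if there is a \emph{sufficient action}, which helps everyone who would fail, and is strictly suboptimal otherwise. For larger budgets, their Theorem~4.3 gives a sufficient condition for a set containing $Y$ to be suboptimal.

Strict suboptimality is a weak conclusion. Even for uniformly distributed states, it is compatible with a loss of order $2^{-s}$. Later work has studied the value of prediction in other allocation models \citep{perdomo2023,fischer2025} and surveyed the area \citep{liu2025}, but we know of no stronger result in this model. We therefore ask how much action value a planner must give up in order to measure the outcome.

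Our contributions are as follows. Let $G_B$ be the action value of the best set of $B$ measurements, minus that of the best such set containing $Y$ (Section~\ref{sec:model}). For arbitrary distributions, Theorem~\ref{thm:exact} gives a necessary and sufficient condition for $G_B=0$ at every budget. Our main result is Theorem~\ref{thm:main}. Let $\alpha$ be the probability of the rarer outcome, and let $\delta$ be the fraction of the population that fails and is not helped by the best single intervention. If the states are independent or weakly dependent, with conditional probabilities bounded away from $0$ and $1$, then for every nonconstant $Y$ and every $B$,
\begin{equation}\label{eq:intro}
\max_{b\le B}G_b\ \gtrsim\ \min\left\{c\,\delta,\ \ (1-c)\,\alpha\,\frac{2^B\log(s/\alpha)}{s},\ \ (1-c)\,\alpha\sqrt{\frac{\log(1/\alpha)}{s}}\right\}.
\end{equation}
In this notation, the theorem of \citeauthor{liu2024} says that $G_1>0$ when $\delta>0$. For fixed $c$, none of the three terms in \eqref{eq:intro} can be improved by more than a constant factor (Theorem~\ref{thm:tight}). The extremal outcomes appear in Section~\ref{sec:examples}.

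At $B=1$ and for independent states, \eqref{eq:intro} can be deduced from classical bounds on influences \citep{kkl1988,talagrand1994}. The difficulty lies in larger budgets. An influential state is of no further use if the people for whom it is pivotal are already helped by other interventions. We need an influence inequality that survives the removal of those people, and we prove one in Theorem~\ref{thm:split}. Section~\ref{sec:related} compares it with known inequalities.

\section{Model}\label{sec:model}

We use the Boolean model of \citet[Section~4]{liu2024}. Logarithms are natural unless a base is shown, and $x^i$ denotes $x\in\{0,1\}^s$ with coordinate $i$ flipped.

\begin{itemize}[leftmargin=*]
\item \emph{States.} An individual is a draw $X=(X_1,\dots,X_s)$ from a distribution $\mu$ on $\{0,1\}^s$.
\item \emph{Outcome.} The outcome is a function $Y:\{0,1\}^s\to\{0,1\}$, where $0$ means failure. The planner knows $\mu$ and this function. We write $\rho=\Pr(Y=0)$ and $\alpha=\min\{\rho,1-\rho\}$.
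\item \emph{Measurements.} Any Boolean function of $X$ may be measured. With budget $B\ge1$, the planner chooses a set of at most $B$ measurements.
\item \emph{Actions.} The planner either does nothing ($\emptyset$) at no cost, or applies one of the $2s$ \emph{interventions} $[X_i\leftarrow v]$, $v\in\{0,1\}$, at cost $c\in(0,1)$. The outcome after action $a$ is $Y^a$.
\end{itemize}

\subsection{Action value and the actionability gap}

A policy $\pi$ for a measurement set $S$ selects an action as a function of the measured values. The action value of $S$ is
\[
\Vact(S)=\max_\pi\ \E\big[Y^{\pi}-Y-c\,\one\{\pi\ne\emptyset\}\big].
\]
Let $V_B^*$ be the largest action value at budget $B$, and let $V_B^Y$ be the largest among sets that contain $Y$. The \emph{actionability gap} is
\[
G_B=V_B^*-V_B^Y.
\]
This comparison is generous to prediction: the forecast is perfect, and the other $B-1$ measurements are chosen to complement it as well as possible. Note that $V_1^Y=\Vact(Y)$.

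\subsection{Action value as coverage}

An intervention $a$ \emph{helps} the individuals in $F_a=\{x:Y(x)=0,\ Y^a(x)=1\}$. For a set $T$ of interventions put $F(T)=\bigcup_{a\in T}F_a$, and define
\[
f(k)=\max_{|T|\le k}\mu(F(T)),\qquad \iota=f(2s),\qquad \delta=\rho-f(1).
\]
Thus $f(0)=0$, $f(k)\le kf(1)$ and $f(k)\le\iota\le\rho$. The number $\iota$ is the mass of individuals who can be helped at all. A planner who observed all of $X$ would obtain $\Vfull=(1-c)\iota$. A sufficient action exists exactly when $\delta=0$.\footnote{This follows the description in the text of \citet{liu2024}. Their Definition~2 also requires that the action preserve $Y=1$. The two notions agree when $\mu$ has full support: if $[X_i\leftarrow v]$ helps every failing point, then $Y=1$ on all of $\{x_i=v\}$.}

\begin{lemma}[Coverage formulas]\label{lem:cover}
Let $k=2^{B-1}$. Then
\[
V_B^Y=\max\{(1-c)f(k-1),\ f(k)-c\rho\},\qquad (1-c)f(2k-1)\le V_B^*\le(1-c)f(2k).
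\]
Consequently,
\begin{equation}\label{eq:gap}
G_B\ge\min\Big\{(1-c)\big(f(2k-1)-f(k-1)\big),\ \ (1-c)\big(f(2k-1)-f(k)\big)+c\big(\rho-f(k)\big)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Choosing $B$ measurements and a policy amounts to labelling the points of $\{0,1\}^s$ with at most $2k$ distinct actions. The net gain at a point is $1-c$ if its action helps it, and at most $0$ otherwise. This gives the upper bound on $V_B^*$. For the lower bound, take $T$ attaining $f(2k-1)$. Label each point of $F(T)$ with a member of $T$ that helps it, and label all other points $\emptyset$.

If $Y$ is measured, it is optimal to do nothing on $\{Y=1\}$. The remaining measurements allow an arbitrary labelling of $\{Y=0\}$ with at most $k$ actions. If one label is reserved for $\emptyset$, the best value is $(1-c)f(k-1)$. If all labels are interventions, the total cost is $c\rho$ and the best value is $f(k)-c\rho$. Subtraction gives \eqref{eq:gap}.
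\end{proof}

\section{Illustrative examples with small gaps}\label{sec:examples}

Two classical families of monotone functions show how small the gap can be when no action is close to sufficient. In this section $\mu$ is uniform and $\beta=2^{-n}$ for an integer $4\le n\le s/4$. In both examples $\rho<1/2$, so $\alpha=\rho$.

\subsection{Many separate ways to fail}\label{sec:tribes}

The first example is a version of the tribes function of \citet{benor1990}. Let $w$ be the largest integer with $w2^{w-n}\le s$. Since $2(n+1)\le s$, we have $w\ge n+1$. Choose $2^{w-n}$ disjoint blocks of $w$ states, and set $Y=0$ if and only if some block is entirely zero.

The union bound and inclusion--exclusion give $\beta\ge\alpha\ge\beta-\beta^2/2\ge3\beta/4$. An intervention can help only if its own block is entirely zero. Hence $f(1)\le2^{-w}\le\beta/2$ and $\delta\ge\beta/4\ge\alpha/4$. The maximality of $w$ gives $2^{-w}<2(w+1)\beta/s\le 4w\beta/s$, and also $w\le\log_2(s/\beta)\le\log_2(s/\alpha)$. By Lemma~\ref{lem:cover},
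\begin{equation}\label{eq:tribes}
V_B^*\le(1-c)\,2^Bf(1)\le8(1-c)\,\alpha\,\frac{2^B\log(s/\alpha)}{s}.
\end{equation}
Here the gap is small because each intervention helps few people.

\subsection{An accumulation of disadvantages}\label{sec:threshold}

Let $Z$ be the number of states equal to zero, and let $t$ be the largest integer with $\Pr(Z\ge t)\ge\beta$. Set $Y=0$ if and only if $Z\ge t$. Then $t\ge s/2$. Hoeffding's inequality gives $2^{-s/4}\le\exp(-2(t-s/2)^2/s)$, so $t<4s/5$. Therefore $\Pr(Z=t)=\frac{t+1}{s-t}\Pr(Z=t+1)\le5\beta$, and $\beta\le\alpha\le6\beta$.

The individuals who can be helped are those with $Z=t$. So $\iota=\Pr(Z=t)$, $f(1)=(t/s)\iota$, and $\delta\ge\alpha/5$. The identity $(2z-s)\binom sz=z\binom sz-(z+1)\binom s{z+1}$ telescopes to
\[
\tfrac t2\,\iota=\alpha\,\E[Z-s/2\mid Z\ge t].
\]
Since $\E e^{\lambda(Z-s/2)}\le e^{\lambda^2s/8}$, Jensen's inequality bounds the conditional expectation by $\lambda s/8+\lambda^{-1}\log(1/\alpha)$ for every $\lambda>0$, and hence by $\sqrt{s\log(1/\alpha)/2}$. For every budget, then,
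\begin{equation}\label{eq:threshold}
V_B^*\le(1-c)\,\iota\le\sqrt8\,(1-c)\,\alpha\sqrt{\frac{\log(1/\alpha)}{s}}.
\end{equation}
Here the gap is small because few people can be helped at all. Our main result shows that no outcome function with comparable $\alpha$ and $\delta$ keeps all of $G_1,\dots,G_B$ substantially below both \eqref{eq:tribes} and \eqref{eq:threshold}.

\section{Main results: the size of the actionability gap}\label{sec:results}

\subsection{When the gap vanishes}

We begin with a result that needs no assumption on $\mu$. Let $R_B=\Vfull-V_B^Y$.

\begin{theorem}[Optimality of outcome prediction at every budget]\label{thm:exact}
Let $\mu$ and $Y$ be arbitrary, and let $k=2^{B-1}$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some optimal measurement set at budget $B$ contains $Y$.
\item Either $k$ interventions help everyone who fails, so that $f(k)=\rho$, or $k-1$ interventions help everyone who can be helped, so that $f(k-1)=\iota$.
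\item $V_B^Y=\Vfull$.
\end{enumerate}
Moreover $\lambda_BR_B\le G_B\le R_B\le\delta$, where $\lambda_1=\min\{c,\frac1{2s}\}$ and $\lambda_B=\min\{1,\frac{k-1}{2s}\}$ for $B\ge2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cover}, $R_B=\min\{R',R''\}$, where
\[
R'=(1-c)\big(\iota-f(k-1)\big),\qquad R''=(1-c)\big(\iota-f(k)\big)+c\big(\rho-f(k)\big).
\]
Since $f(k)\le\iota\le\rho$, this shows that (b) and (c) are equivalent. It also gives $G_B\le R_B\le R''\le\rho-f(k)\le\delta$.

Add a uniformly random set of $\min\{m,2s\}$ interventions to a set attaining $f(j)$. Each remaining individual who can be helped is now helped with probability at least $\min\{1,m/(2s)\}$. Thus
\[
f(j+m)-f(j)\ge\min\{1,\tfrac m{2s}\}\,\big(\iota-f(j)\big).
\]
The first term in \eqref{eq:gap} is therefore at least $\min\{1,\frac k{2s}\}R'$, and the second is at least $\min\{1,\frac{k-1}{2s}\}R''$. The second is also at least $c(\rho-f(k))\ge cR''$. Hence $G_B\ge\lambda_BR_B$. As $\lambda_B>0$, (a) and (c) are equivalent.
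\end{proof}

So a set containing the outcome is optimal only if it is as useful as knowing every latent state. For $B=1$, condition (b) reads ``$\delta=0$ or $\iota=0$''. This is Theorem~4.2 of \citet{liu2024}, together with a degenerate case that their statement omits. That case occurs, for example, when $X_1=X_2$ is a fair bit and $Y=X_1\land X_2$.

For arbitrary $\mu$, the gap can be exponentially small even when $\alpha$ and $\delta$ are large. Let $s$ be odd, let $Y$ be the majority function, and let $\mu$ be an equal mixture of $\mathrm{Bernoulli}(1/4)^{s}$ and $\mathrm{Bernoulli}(3/4)^{s}$. Then $\alpha=1/2$ and $\delta\ge1/2-\iota$, but $G_B\le\iota=e^{-\Omega(s)}$ for all $B$. A bound such as \eqref{eq:intro} must therefore limit the dependence between states. We use the $\ell_2$ form of Dobrushin's condition.

\begin{definition}\label{def:weak}
For $\mu$ of full support, let $q_j(x)=\Pr(X_j=1\mid X_{-j}=x_{-j})$ and $A_{ij}=\max_x|q_j(x^i)-q_j(x)|$. For $\eta\in(0,1/2]$, we call $\mu$ \textbf{$\eta$-weakly dependent} if $\eta\le q_j(x)\le1-\eta$ for all $j,x$, and the matrix $A$ has $\ell_2$ operator norm at most $1-\eta$.
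\end{definition}

This class contains all product distributions with marginals in $[\eta,1-\eta]$, for which $A=0$. For suitable $\eta$ it also contains high-temperature Ising models with bounded fields.

\subsection{Pivotal states after part of the population is removed}

In this subsection $\mu$ is $\eta$-weakly dependent, and $C$ denotes positive constants that depend only on $\eta$. Let
\[
E_i=F_{[X_i\leftarrow0]}\cup F_{[X_i\leftarrow1]}=\{x:Y(x)=0,\ Y(x^i)=1\},\qquad h=\sum_{i=1}^s\one_{E_i}.
\]
So $h(x)$ counts the interventions that help $x$. We will show that the sets $E_i$ remain large after a set $U$ is removed, unless $\sqrt h$ has a large integral over $U$.

The proof uses the Glauber dynamics of $\mu$. For a real function $g$ on $\{0,1\}^s$, put
\[
D_ig(x)=g(x^i)-g(x),\qquad r_i(x)=\frac{\mu(x^i)}{\mu(x)+\mu(x^i)}\in[\eta,1-\eta],\qquad Lg=\sum_ir_iD_ig.
\]
Since $\mu(x)r_i(x)=\mu(x^i)r_i(x^i)$, the Markov operators $P_t=e^{tL}$ are self-adjoint contractions of $L^2(\mu)$, and
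\[
\calE(u,v):=-\E[u\,Lv]=\tfrac12\sum_i\E[r_i\,D_iu\,D_iv].
\]
Write $|Dg|^2=\sum_i(D_ig)^2$ and $|D^2g|^2=\sum_{i,j}(D_iD_jg)^2$. Then $\frac\eta2\E|Dg|^2\le\calE(g,g)\le\frac12\E|Dg|^2$.

We use one external result, the log-Sobolev inequality of \citet[Theorem~2 and Corollary~2]{marton2015}. It states that there is $\Lambda\ge1$, depending only on $\eta$, such that every $\eta$-weakly dependent $\mu$ and every real function $u$ satisfy
\begin{equation}\label{eq:lsi}
\Ent(u^2):=\E[u^2\log u^2]-\E[u^2]\log\E[u^2]\le\Lambda\,\calE(u,u).
\end{equation}
The next lemma is a curvature computation in the style of Bakry and \'Emery \citep[see][]{bgl2014}. Curvature methods under a Dobrushin-type condition were developed by \citet{chen2026}. We prove the form that we need.

\begin{lemma}[Smoothing estimates]\label{lem:smooth}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $0\le\varphi\le1$ and $0<t\le1$, then $|DP_t\varphi|\le C/\sqrt t$ at every point.
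\item Every $g$ satisfies $\E|D^2g|^2\le C\big(\E(Lg)^2+\E|Dg|^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J_{ij}=D_ir_j$. At every point, the matrix $(|J_{ij}|)$ is entrywise at most $I+A$. So its operator norm, and the Euclidean norm of each row and column, is at most $2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:J}
\sum_{i,j}|J_{ij}||D_ig||D_jg|\le2|Dg|^2,\qquad \sum_{i,j}|J_{ij}||D_ig||D_iD_jg|\le2|Dg||D^2g|,
\end{equation}
and the second bound also holds with $J_{ji}$ in place of $J_{ij}$. The operators $D_i$ commute and obey the product rule $D_i(uv)(x)=u(x)D_iv(x)+v(x^i)D_iu(x)$. Hence
\[
Q_ig:=D_iLg-LD_ig=\sum_jJ_{ij}\,(D_jg+D_iD_jg),
\]
and \eqref{eq:J} gives
\begin{equation}\label{eq:Q}
\sum_i|D_ig||Q_ig|\le2|Dg|^2+2|Dg||D^2g|.
\end{equation}

(a) We have $L(u^2)-2uLu=\sum_jr_j(D_ju)^2$. Apply this to each $u=D_ig$ and use \eqref{eq:Q}. With $K=4+4/\eta$,
\[
L|Dg|^2-2\sum_iD_ig\,D_iLg\ \ge\ \eta|D^2g|^2-4|Dg|^2-4|Dg||D^2g|\ \ge\ -K|Dg|^2.
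\]
For $0\le\sigma\le t$ let $H(\sigma)=P_\sigma\big(|DP_{t-\sigma}\varphi|^2\big)$. The last display gives $H'\ge-KH$ pointwise, so $H(\sigma)\ge e^{-K}|DP_t\varphi|^2$. Differentiating $P_\sigma\big((P_{t-\sigma}\varphi)^2\big)$ in $\sigma$ now yields
\[
1\ge P_t(\varphi^2)-(P_t\varphi)^2=\int_0^tP_\sigma\Big(\sum_jr_j(D_jP_{t-\sigma}\varphi)^2\Big)d\sigma\ge\eta\,t\,e^{-K}|DP_t\varphi|^2.
\]

(b) Substituting $D_iLg=LD_ig+Q_ig$ into $\E(Lg)^2=-\calE(g,Lg)$ gives
\[
\E(Lg)^2=\tfrac12\sum_i\calE(r_iD_ig,\,D_ig)-\tfrac12\sum_i\E[r_i\,D_ig\,Q_ig].
\]
By the product rule, $D_j(r_iD_ig)(x)=r_i(x^j)D_jD_ig(x)+J_{ji}(x)D_ig(x)$. By \eqref{eq:J}, the first term on the right is thus at least $\E[\frac{\eta^2}4|D^2g|^2-\frac12|Dg||D^2g|]$. Bounding the second term by \eqref{eq:Q}, we obtain
\[
\E(Lg)^2\ge\E\Big[\tfrac{\eta^2}4|D^2g|^2-\tfrac32|Dg||D^2g|-|Dg|^2\Big]\ge\tfrac{\eta^2}8\,\E|D^2g|^2-\big(1+\tfrac9{2\eta^2}\big)\E|Dg|^2.\qedhere
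\]
\end{proof}

Let $\psi(\theta)=\theta/\log(1+1/\theta)$ for $\theta>0$, and $\psi(0)=0$. This function is increasing.

\begin{theorem}[Split isoperimetric inequality]\label{thm:split}
There is $C_0\ge1$, depending only on $\eta$, such that for every $\eta$-weakly dependent $\mu$, every nonconstant $Y$ and every $U\subseteq\{0,1\}^s$,
\[
\alpha\le C_0\left(\frac{\E[\one_U\sqrt h\,]}{\sqrt{\log(1/\alpha)}}+\sum_{i=1}^s\psi\big(\mu(E_i\setminus U)\big)\right).
\]
\end{theorem}

For uniform $\mu$, the case $U=\{0,1\}^s$ is the isoperimetric inequality of \citet{talagrand1993}, and the case $U=\emptyset$ is the influence inequality of \citet{talagrand1994}. To handle all $U$, we build one test function whose gradient satisfies both a pointwise bound, used on $U$, and a second-order bound, used off $U$.

\begin{proof}
Let $\varphi\in\{Y,1-Y\}$ have mean $\alpha$. Put $\ell=\log(1/\alpha)$ and $\tau=(\log2)/\ell\in(0,1]$, and define
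\[
g=\int_0^\tau P_t\varphi\,dt,\qquad\text{so that}\qquad -Lg=\varphi-P_\tau\varphi.
\]

\emph{Step 1: a lower bound on $\calE(\varphi,g)$.} Let $m(t)=\E(P_t\varphi)^2$. Then $\calE(\varphi,g)=\alpha-m(\tau/2)$. For nonzero $u\ge0$, Jensen's inequality under the density $u^2/\E u^2$ gives $\Ent(u^2)\ge\E[u^2]\log(\E[u^2]/(\E u)^2)$. Together with \eqref{eq:lsi}, this gives
\[
m'(t)=-2\calE(P_t\varphi,P_t\varphi)\le-\frac2\Lambda\,m(t)\log\frac{m(t)}{\alpha^2}.
\]
So $y=\log(m/\alpha^2)$ satisfies $y'\le-2y/\Lambda$ and $y(0)=\ell$. Since $\tau/\Lambda\le1$, it follows that $y(\tau/2)\le\ell e^{-\tau/\Lambda}\le\ell-\ell\tau/(2\Lambda)$. Therefore
\begin{equation}\label{eq:lower}
\calE(\varphi,g)\ge\big(1-2^{-1/(2\Lambda)}\big)\,\alpha.
\end{equation}

\emph{Step 2: the derivatives of $g$.} Integrating Lemma~\ref{lem:smooth}(a) gives $|Dg|\le C\sqrt\tau$ everywhere. Also $\|g\|_2\le\sqrt\alpha$ and $\|Lg\|_2\le2\sqrt\alpha$, so $\E|Dg|^2\le\frac2\eta\calE(g,g)\le4\alpha/\eta$. With Lemma~\ref{lem:smooth}(b), we have
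\begin{equation}\label{eq:derivs}
\max_x|Dg(x)|\le C/\sqrt\ell,\qquad \E|Dg|^2+\E|D^2g|^2\le C\alpha.
\end{equation}

\emph{Step 3: an upper bound on $\calE(\varphi,g)$.} The product $\mu(x)r_i(x)D_i\varphi(x)D_ig(x)$ is unchanged when $x$ is replaced by $x^i$. It vanishes unless one of these two points lies in $E_i$. Writing $S_i=E_i\setminus U$ and applying Cauchy--Schwarz at each point of $U$, we get
\begin{equation}\label{eq:upper}
\calE(\varphi,g)\le\sum_i\E\big[\one_{E_i}|D_ig|\big]\le\E\big[\one_U\sqrt h\,|Dg|\big]+\sum_i\E\big[\one_{S_i}|D_ig|\big].
\end{equation}
Let $\theta_i=\mu(S_i)$ and $N_i=\E|DD_ig|^2+\E(D_ig)^2$. By \eqref{eq:derivs}, $\sum_iN_i\le C\alpha$. Suppose $\theta_i>0$. Apply the entropy inequality $\E[u^2v]\le\Ent(u^2)+\E[u^2]\log\E e^v$ with $u=D_ig$ and $v=\log(1+1/\theta_i)\one_{S_i}$. Here $\E e^v=2$, so \eqref{eq:lsi} gives
\[
\log(1+1/\theta_i)\,\E\big[\one_{S_i}(D_ig)^2\big]\le\Lambda N_i.
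\]
By Cauchy--Schwarz, $\E[\one_{S_i}|D_ig|]\le\sqrt{\Lambda\psi(\theta_i)N_i}$, and this also holds when $\theta_i=0$. With $\Psi=\sum_i\psi(\theta_i)$, the last sum in \eqref{eq:upper} is therefore at most $C\sqrt{\alpha\Psi}$.

Combining this with \eqref{eq:lower}, \eqref{eq:derivs} and \eqref{eq:upper} yields
\[
\alpha\le C\,\frac{\E[\one_U\sqrt h\,]}{\sqrt\ell}+C\sqrt{\alpha\Psi}.
\]
The theorem follows because $C\sqrt{\alpha\Psi}\le\alpha/2+C^2\Psi/2$.
\end{proof}

\subsection{The unavoidable gap}

We now prove \eqref{eq:intro}. Define
\[
\Phi_B=\alpha\,\min\left\{\frac{2^B\log(s/\alpha)}{s},\ \sqrt{\frac{\log(1/\alpha)}{s}}\right\},\qquad \kappa=\frac1{22\,C_0}.
\]
By Lemma~\ref{lem:cover}, measuring $Y$ roughly halves the number of interventions that the planner can target. The next proposition shows that at least one such halving must be costly.

\begin{proposition}[Some doubling of the interventions helps]\label{prop:double}
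Let $\mu$ be $\eta$-weakly dependent and let $Y$ be nonconstant. If
\begin{equation}\label{eq:incr}
f(2^b-1)-f(2^{b-1}-1)\le\varepsilon
\end{equation}
for all $b=1,\dots,B$, then $\varepsilon\ge\kappa\,\Phi_B$.
\end{proposition}

\begin{proof}
For $0\le j\le B-1$, let $T_j$ attain $f(2^j-1)$. By \eqref{eq:incr}, any $2^j$ further interventions add mass at most $\varepsilon$ to $F(T_j)$. Choose a set $T_j'$ of at most $2^j$ interventions that adds the most, and put $W_j=F(T_j\cup T_j')$. We claim that
\begin{align}
\mu(W_0)\le\varepsilon,\qquad \mu(W_{j+1}\setminus W_j)&\le4\varepsilon &&(0\le j\le B-2),\label{eq:layers}\\
\mu(E_i\setminus W_j)&\le2\varepsilon\,2^{-j} &&(0\le j\le B-1,\ 1\le i\le s).\label{eq:resid}
\end{align}
The first bound holds because $T_0$ is empty. For the second, split $T_{j+1}\cup T_{j+1}'$ into four groups of size at most $2^j$. Each adds at most $\varepsilon$ to $F(T_j)\subseteq W_j$.

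For \eqref{eq:resid}, it suffices to show $\mu(F_a\setminus W_j)\le\varepsilon2^{-j}$ for every intervention $a$. If $|T_j'|<2^j$, this mass is zero by the choice of $T_j'$. Otherwise, consider for each member of $T_j'$ the points outside $F(T_j)$ that are helped by it and by no other member. These $2^j$ sets are disjoint and have total mass at most $\varepsilon$. So some member can be removed at a loss of at most $\varepsilon2^{-j}$. Putting $a$ in its place gains at least $\mu(F_a\setminus W_j)$, and by the choice of $T_j'$ the gain cannot exceed the loss. This proves the claim.

Let $U=\bigcup_jW_j$. It is covered by $W_0$ and the sets $W_{j+1}\setminus W_j$. Summing \eqref{eq:resid} over $i$ gives $\E[h\,\one_{W_j^c}]\le2s\varepsilon2^{-j}$. Using $h\le s$ on $W_0$, and Cauchy--Schwarz with \eqref{eq:layers} on the other sets, we find
\[
\E[\one_U\sqrt h\,]\le\varepsilon\sqrt s+\sum_{j\ge0}\sqrt{4\varepsilon\cdot2s\varepsilon2^{-j}}\le11\,\varepsilon\sqrt s.
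\]
The series is geometric, so no factor depending on $B$ is lost. By \eqref{eq:resid} with $j=B-1$, we also have $\mu(E_i\setminus U)\le\theta:=4\varepsilon2^{-B}$ for all $i$. Theorem~\ref{thm:split} now gives
\[
\alpha\le11\,C_0\,\varepsilon\sqrt{\frac{s}{\log(1/\alpha)}}+C_0\,s\,\psi(\theta).
\]

If the first term is at least $\alpha/2$, then $\varepsilon\ge\kappa\alpha\sqrt{\log(1/\alpha)/s}\ge\kappa\Phi_B$. Otherwise $\psi(\theta)\ge z:=\alpha/(2C_0s)$, and we claim that $\theta\ge\frac z2\log(1/z)$. If $\theta\le\sqrt z$, this follows from $\theta\ge z\log(1+1/\theta)$. If $\theta>\sqrt z$, it follows from $\log(z^{-1/2})\le z^{-1/2}$. Since $1/z\ge s/\alpha$, we conclude that
\[
\varepsilon=\frac{2^B\theta}4\ge\frac{\alpha\,2^B\log(s/\alpha)}{16\,C_0\,s}\ge\kappa\,\Phi_B.\qedhere
\]
\end{proof}

Given $k\ge1$, we may take $\varepsilon=f(k)$ and the largest $B$ with $2^B-1\le k$. This shows that
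\[
f(k)\ge\frac{\kappa\alpha}2\min\left\{\frac{k\log(s/\alpha)}s,\ \sqrt{\frac{\log(1/\alpha)}s}\right\}.
\]
For balanced functions on the uniform cube, this is the bound of \citet{kkl1988} at $k=1$. At $k=2s$ it is, up to a constant, the vertex-boundary bound of \citet{harper1966}. The examples in Section~\ref{sec:examples} show that it has the right order for every $k$ in between.

\begin{theorem}[Action value lost to outcome prediction]\label{thm:main}
Let $\mu$ be $\eta$-weakly dependent, let $Y$ be any nonconstant Boolean function, and let $c\in(0,1)$. For every budget $B\ge1$,
\[
V_B^*-\Vact(Y)\ \ge\ \max_{1\le b\le B}G_b\ \ge\ \kappa\,\min\{c\,\delta,\ (1-c)\,\Phi_B\},
\]
where $\kappa>0$ depends only on $\eta$.
\end{theorem}

\begin{proof}
The first inequality holds because $V_B^*\ge V_b^*$ and $\Vact(Y)\le V_b^Y$. For the second, let $\gamma=\max_{b\le B}G_b$ and $\varepsilon=\gamma/(1-c)$. Since $\kappa\le1/2$, we may assume $\gamma<c\delta/2$. We show that $\varepsilon\ge\kappa\Phi_B$.

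By \eqref{eq:gap}, each $b\le B$ satisfies either \eqref{eq:incr} or
\begin{equation}\label{eq:alt}
\rho-f(2^{b-1})\le\gamma/c<\delta/2.
\end{equation}
For $b=1$ the left side of \eqref{eq:alt} equals $\delta$. So \eqref{eq:incr} holds for $b=1$, which means $f(1)\le\varepsilon$. If \eqref{eq:incr} holds for every $b\le B$, Proposition~\ref{prop:double} completes the proof.

Otherwise, let $b\ge2$ be the first index at which \eqref{eq:incr} fails, and put $k=2^{b-1}$. By \eqref{eq:alt} and $\delta\le\rho$,
\[
k\varepsilon\ge kf(1)\ge f(k)>\rho/2\ge\alpha/2.
\]
Proposition~\ref{prop:double}, applied with budget $b-1$, gives
\[
\varepsilon\ge\kappa\alpha\min\left\{\frac{k\log(s/\alpha)}s,\ \sqrt{\frac{\log(1/\alpha)}s}\right\}.
\]
If the minimum is the second term, then $\varepsilon\ge\kappa\Phi_B$. If it is the first, multiply by $\varepsilon\ge\alpha/(2k)$ to obtain
\[
\varepsilon^2\ge\frac\kappa2\,\alpha^2\,\frac{\log(s/\alpha)}s\ge\kappa^2\alpha^2\,\frac{\log(1/\alpha)}s\ge\kappa^2\Phi_B^2.\qedhere
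\]
\end{proof}

The maximum over budgets cannot be replaced by $G_B$ alone, since Theorem~\ref{thm:exact} gives $G_B=0$ once $2^{B-1}>2s$. The bound itself cannot be improved either.

\begin{theorem}[Tightness]\label{thm:tight}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For all $\mu$, $Y$ and $B$, we have $V_B^*-\Vact(Y)\le\delta$.
\item Let $\mu$ be uniform, let $n$ be an integer with $4\le n\le s/4$, and let $B\ge1$. There is a monotone $Y$ with $\frac34\,2^{-n}\le\alpha\le6\cdot2^{-n}$ and $\delta\ge\alpha/5\ge\Phi_B/5$ such that, for an absolute constant $C_1$ and all $c\in(0,1)$,
\[
V_B^*-\Vact(Y)\le C_1(1-c)\,\Phi_B.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), Theorem~\ref{thm:exact} gives $V_B^*-\Vact(Y)\le R_1\le\delta$.

For (b), evaluate the two terms in the definition of $\Phi_B$ at $\alpha=2^{-n}$. Use the function of Section~\ref{sec:tribes} if the first is smaller, and that of Section~\ref{sec:threshold} otherwise. Both have $\alpha$ in the stated range and $\delta\ge\alpha/5$. On that range, each of the two terms varies by at most an absolute constant factor. The upper bound then follows from \eqref{eq:tribes} or \eqref{eq:threshold}, since $\Vact(Y)\ge0$. Finally, $\Phi_B\le\alpha$ because $\alpha\ge2^{-s}$.
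\end{proof}

For fixed $c$ and $\eta$, Theorem~\ref{thm:main} is thus tight for every model with $\delta\le\Phi_B$, by (a). By (b), the term $\Phi_B$ is attained at every budget, for outcomes ranging from nearly balanced to exponentially rare.

The loss also persists for imperfect forecasts. Suppose a set of at most $b$ measurements contains a predictor $M$ with $\Pr(M\ne Y)\le\xi$. Replace $M$ by $Y$, keep the same policy when $Y=0$, and do nothing when $Y=1$. The net gain can fall only on $\{Y=0,M=1\}$, and there by at most $1$. The original set therefore has action value at most $V_b^Y+\xi$, and it falls short of the optimum by at least $G_b-\xi$.

\section{Further Related Work}\label{sec:related}

\paragraph{Prediction and allocation}
The model, the notion of a sufficient action, and the idea of measuring whom an intervention helps are due to \citet{liu2024}. \citet{perdomo2023} and \citet{fischer2025} compare better prediction with wider access to a resource. \citet{athey2023} and \citet{sharma2024} compare targeting by predicted outcomes with targeting by treatment effects. These papers ask who should receive a given intervention, whereas the planner here must also learn which one to apply. Lemma~\ref{lem:cover} is an instance of a familiar idea in signaling, where a limit on the number of messages leads to submodular maximization \citep{dughmi2014}.

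\paragraph{Influences and isoperimetry}
We claim no novelty for the two extreme choices of $U$ in Theorem~\ref{thm:split}. They go back to \citet{talagrand1993,talagrand1994}. \citet{koehler2023} extended the influence inequality to bounded-degree Markov random fields with bounded marginals and a log-Sobolev inequality. \citet{chen2026} extended both of Talagrand's inequalities to a Dobrushin-type setting.

The closest earlier combination of these two kinds of bound is that of \citet{eldan2022}, which \citeauthor{chen2026} also extend. It improves the lower bound on the expected square root of the sensitivity when the sum of squared influences is small. Both quantities there refer to the whole boundary. In Theorem~\ref{thm:split}, the two terms refer to complementary parts of the boundary, and the partition is arbitrary. This is what lets us discard individuals who are already helped. \citet{khot2018} also partition boundary edges in their robust version of Talagrand's inequality, but measure both parts by square roots of degrees. To our knowledge, Theorem~\ref{thm:split} for general $U$ and Proposition~\ref{prop:double} are new.

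The analytic tools are standard. Deriving isoperimetry from a pointwise gradient bound for a semigroup follows \citet{ledoux1994}. The use of duality to gain a logarithm on small sets is in the spirit of \citet{talagrand1994}, and semigroup proofs of influence inequalities were developed by \citet{cordero2012}.

\section{Conclusion}

For any distribution of states, a measurement set containing the outcome is optimal only when it is as useful as full information. For weakly dependent states, we determined the order of the loss that outcome prediction must incur, in terms of the number of states, the budget, the rarity of the outcome and the distance from a sufficient action. For balanced outcomes far from having a sufficient action, the loss is $\Omega(\log s/s)$ with one measurement. It is $\Omega(1/\sqrt s)$ at some budget of at most $\frac12\log_2s-\log_2\log s+O(1)$ measurements.

Our tightness statements treat the action cost $c$ and the dependence parameter $\eta$ as constants, and we have not determined the sharp behavior as either tends to zero. Like \citet{liu2024}, we also allow arbitrary Boolean measurements. It remains open how much of the gap can be recovered by measurements that are simple to carry out.

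\begin{thebibliography}{99}

\bibitem[Athey et~al.(2023)]{athey2023}
S.~Athey, N.~Keleher, and J.~Spiess. Machine learning who to nudge: Causal vs predictive targeting in a field experiment on student financial aid renewal. arXiv:2310.08672, 2023.

\bibitem[Bakry et~al.(2014)]{bgl2014}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Ben-Or and Linial(1990)]{benor1990}
M.~Ben-Or and N.~Linial. Collective coin flipping. In S.~Micali, editor, \emph{Randomness and Computation}, 1990.

\bibitem[Chen et~al.(2026)]{chen2026}
Z.~Chen, Z.~Chen, and X.~Zhang. Discrete isoperimetric inequalities via curvature. arXiv:2609.24687, 2026.

\bibitem[Cordero-Erausquin and Ledoux(2012)]{cordero2012}
D.~Cordero-Erausquin and M.~Ledoux. Hypercontractive measures, Talagrand's inequality, and influences. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2050. Springer, 2012.

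\bibitem[Dughmi et~al.(2014)]{dughmi2014}
S.~Dughmi, N.~Immorlica, and A.~Roth. Constrained signaling in auction design. In \emph{SODA}, 2014.

\bibitem[Eldan and Gross(2022)]{eldan2022}
R.~Eldan and R.~Gross. Concentration on the Boolean hypercube via pathwise stochastic analysis. \emph{Inventiones Mathematicae}, 230, 2022. arXiv:1909.12067.

\bibitem[Fischer-Abaigar et~al.(2025)]{fischer2025}
U.~Fischer-Abaigar, C.~Kern, and J.~C. Perdomo. The value of prediction in identifying the worst-off. arXiv:2501.19334, 2025.

\bibitem[Harper(1966)]{harper1966}
L.~H. Harper. Optimal numberings and isoperimetric problems on graphs. \emph{Journal of Combinatorial Theory}, 1, 1966.

\bibitem[Kahn et~al.(1988)]{kkl1988}
J.~Kahn, G.~Kalai, and N.~Linial. The influence of variables on Boolean functions. In \emph{FOCS}, 1988.

\bibitem[Khot et~al.(2018)]{khot2018}
S.~Khot, D.~Minzer, and M.~Safra. On monotonicity testing and Boolean isoperimetric-type theorems. \emph{SIAM Journal on Computing}, 47(6), 2018.

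\bibitem[Koehler et~al.(2023)]{koehler2023}
F.~Koehler, N.~Lifshitz, D.~Minzer, and E.~Mossel. Influences in mixing measures. arXiv:2307.07625, 2023.

\bibitem[Ledoux(1994)]{ledoux1994}
M.~Ledoux. A simple analytic proof of an inequality by P.~Buser. \emph{Proceedings of the American Mathematical Society}, 121(3), 1994.

\bibitem[Liu et~al.(2024)]{liu2024}
L.~T. Liu, S.~Barocas, J.~Kleinberg, and K.~Levy. On the actionability of outcome prediction. In \emph{AAAI}, 2024. Numbering follows arXiv:2309.04470.

\bibitem[Liu et~al.(2025)]{liu2025}
L.~T. Liu, I.~D. Raji, A.~Zhou, et~al. Bridging prediction and intervention problems in social systems. arXiv:2507.05216, 2025.

\bibitem[Marton(2019)]{marton2015}
K.~Marton. Logarithmic Sobolev inequalities in discrete product spaces. \emph{Combinatorics, Probability and Computing}, 28(6), 2019. Numbering follows arXiv:1507.02803.

\bibitem[Perdomo(2023)]{perdomo2023}
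J.~C. Perdomo. The relative value of prediction in algorithmic decision making. arXiv:2312.08511, 2023.

\bibitem[Sharma and Wilder(2024)]{sharma2024}
V.~Sharma and B.~Wilder. Comparing targeting strategies for maximizing social welfare with limited resources. arXiv:2411.07414, 2024.

\bibitem[Talagrand(1993)]{talagrand1993}
M.~Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. \emph{Geometric and Functional Analysis}, 3(3), 1993.

\bibitem[Talagrand(1994)]{talagrand1994}
M.~Talagrand. On Russo's approximate zero-one law. \emph{Annals of Probability}, 22(3), 1994.

\end{thebibliography}

\end{document}
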